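\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\renewcommand{\d}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\L}{\mathbb L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title{Mixed Normality without Ergodicity for Phase and Periodicity in the Drift of a Time Inhomogeneous Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

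\begin{abstract}
We consider a continuously observed one-dimensional diffusion driven by a periodic signal of unknown shape and periodicity, and ask for which parameters likelihood inference needs ergodicity. For phase and periodicity it does not. Their scores are asymptotically mixed normal and, after studentization, obey a Berry--Esseen bound of order $n^{-1/2}$, uniformly over bounded measurable drifts and uniformly elliptic volatilities. The diffusion may be null recurrent or transient, and the information need not converge. Conversely, for every signal and every other direction in the parameter space, there are smooth bounded coefficients for which mixed normality fails. We apply this to maximum likelihood estimation of the periodicity.
\end{abstract}

{\small\textbf{Keywords:} local asymptotic mixed normality, periodic diffusion, Berry--Esseen bound, null recurrence, ratchet}

\section{Introduction}

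Suppose that a solution of
\begin{equation}\label{diffusion}
d\xi_t=[S_\vartheta(t/T)+b(\xi_t)]dt+\sigma(\xi_t)dW_t
\end{equation}
is observed over $[0,n]$. Here $W$ is a Brownian motion, $b,\sigma\colon\R\to\R$ are known, and the signal has an unknown periodicity $T$ and an unknown $d$-dimensional shape parameter $\vartheta$. In white noise, the rate $n^{-3/2}$ for $T$ goes back to Ibragimov and Khasminskii (\cite{IK}) and, for unknown shape, to Golubev (\cite{Gol}); see \cite{Serra} for a recent Bayesian counterpart. For general $b$ and $\sigma$, H\"opfner and Kutoyants established local asymptotic normality (LAN) in $\vartheta$ and in $T$ separately (\cite{HK1}, \cite{HK2}) and studied frequency estimators (\cite{HK3}). Holbach obtained LAN in both parameters at once (\cite{Ho1}) and extended it to degenerate systems (\cite{Ho2}). These results on \eqref{diffusion} rest on positive Harris recurrence of the grid chain $(\xi_{kT})_k$, which makes the rescaled information converge to a constant.

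We ask which of the parameters really need this assumption. Without it, the information may converge only in law or not at all, and the martingale central limit theorem does not apply. For time homogeneous diffusions, the outcome is known to depend on the model. Some null recurrent models are locally asymptotically mixed normal (LAMN, see \cite{HZ}), whereas in the driftless threshold model of Lejay and Pigato (\cite{LP}) the estimators are governed by the local time and occupation times of an oscillating Brownian motion. For \eqref{diffusion} there is an exact answer: the directions which are mixed normal for all $b$ and $\sigma$ are those of phase and periodicity, and no others. The positive half comes from a symmetry. Changing these two parameters amounts to slowly shifting the origin of time, which $b$ and $\sigma$ do not see. We turn this into an approximate Gaussian integration by parts formula and combine it with Stein's method, in the manner of \cite{NP}. For the converse we build a ratchet whose mean velocity detects a prescribed change of shape.

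\section{Precise Setting and Results}

Let $\Theta\subset\R^d$ be open, where $d=0$ stands for known shape. The measurable coefficients are subject to the following hypotheses, for some $K\ge1$:
\begin{itemize}
\item[(H1)] $\abs{b(x)}\le K(1+\abs x)^K$ and $xb(x)\le K(1+x^2)$ for all $x$.
\item[(H2)] $K^{-1}\le\sigma(x)\le K$ for all $x$.
\end{itemize}
By time change and Girsanov's Theorem, \eqref{diffusion} then has a non-exploding weak solution, unique in law, from any deterministic $\xi_0$. We write $\P$ and $\E$ for law and expectation under the true parameter $(\vartheta,T)$, and put
\[
\beta_n:=1+\sup_{t\le n}\E\Big[\sup_{\abs{x-\xi_t}\le2}b(x)^2\Big].
\]
For limit theorems we also require
\begin{itemize}
\item[(H3)] $\beta_n=o(\sqrt n)$.
\end{itemize}
Our assumptions on the signal are:
\begin{itemize}
\item[(S1)] $(\vartheta,s)\mapsto S_\vartheta(s)$ is of class $C^3$, and each $S_\vartheta$ has minimal period $1$.
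\item[(S2)] $\vartheta\mapsto S_\vartheta$ is injective, and $\d_{\vartheta_1}S_\vartheta,\ldots,\d_{\vartheta_d}S_\vartheta$ are linearly independent.
\end{itemize}

\begin{remark}
1.) (H3) is not a recurrence condition. Every bounded $b$ gives $\beta_n\le1+\norm b_\infty^2$. The sequence $\beta_n$ is also bounded for confining drifts such as $-x$ or $x-x^3$.

2.) Unlike in \cite{Ho1}, $S_\vartheta'$ may lie in the span of the $\d_{\vartheta_i}S_\vartheta$, so that $\vartheta$ may contain a phase.
\end{remark}

Let $\dot S(t)\in\R^{d+1}$ be the gradient of $S_\vartheta(t/T)$ with respect to $(\vartheta,T)$. With the local scale $\delta_n:=\diag(n^{-1/2},\ldots,n^{-1/2},n^{-3/2})$ from \cite{Ho1}, score and information are
\[
\Delta_n:=\delta_n\int_0^n\frac{\dot S(t)}{\sigma(\xi_t)}dW_t,\qquad
F_n:=\delta_n\int_0^n\frac{\dot S(t)\dot S(t)^\top}{\sigma^2(\xi_t)}dt\;\delta_n .
\]
For bounded $(q_n)\subset\R^{d+1}$, the log-likelihood ratio of $(\vartheta,T)+\delta_nq_n$ to $(\vartheta,T)$ equals
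\[
q_n^\top\Delta_n-\tfrac12q_n^\top F_nq_n+o_\P(1),
\]
because the Taylor remainder of the signal is $O(1/n)$ uniformly on $[0,n]$. For $\sigma\equiv1$, $F_n$ converges to the Gram matrix in $\L^2([0,1]^2)$ of the linearly independent functions $\d_{\vartheta_i}S_\vartheta(s)$ and $-rT^{-2}S_\vartheta'(s)$ of $(r,s)$. By (H2), the eigenvalues of $F_n$ therefore lie in a deterministic compact subset of $(0,\infty)$ for all large $n$. In particular $(\Delta_n,F_n)$ is tight. By a \emph{limit point} $(\Delta,F)$ we mean a limit in law along a subsequence. LAMN along that subsequence means that
\begin{equation}\label{MN}
\cL(q^\top\Delta\,|\,F)=\cN(0,q^\top Fq)
\end{equation}
for all $q$. The directions of phase and periodicity form the linear space
\[
\cP:=\Big\{q\in\R^{d+1}\;\Big|\;\sum_{i=1}^dq_i\d_{\vartheta_i}S_\vartheta\in\R S_\vartheta'\Big\},
\]
which always contains $(0,\ldots,0,1)$. Let $\Phi$ be the standard normal distribution function.

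\begin{thm}[Phase and periodicity]\label{main}
Assume (H1), (H2), (S1), (S2) and let $0\ne q\in\cP$. There are $C$ and $n_0$, depending only on $K$, $q$ and the signal, such that
\[
\sup_{z\in\R}\abs{\P\bigg(\frac{q^\top\Delta_n}{\sqrt{q^\top F_nq}}\le z\bigg)-\Phi(z)}\le\frac{C\beta_n}{\sqrt n}\quad\text{for all }n\ge n_0.
\]
If (H3) holds as well, every limit point satisfies \eqref{MN} for all $q\in\cP$.
\end{thm}

\begin{thm}[All other directions]\label{converse}
Assume (S1), (S2) and let $q\notin\cP$. Then there are $b,\sigma\in C_b^\infty(\R)$ with $\inf\sigma>0$ such that \eqref{MN} fails at every limit point. If $q_{d+1}=0$, they can be chosen so that
\begin{equation}\label{bias}
\lim_{n\to\infty}\E\bigg[\frac{q^\top\Delta_n}{\sqrt{q^\top F_nq}}\bigg]\ne0.
\end{equation}
\end{thm}

Now let $(\hat\vartheta_n,\hat T_n)$ maximize the likelihood over a compact box in $\Theta\times(0,\infty)$ which has the true parameter in its interior. Let $\hat F_n$ be $F_n$ evaluated at the estimator, and put $\hat s_n^2:=n^{-3}(\hat F_n^{-1})_{d+1,d+1}$.

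\begin{thm}[Maximum likelihood]\label{MLE}
Assume (H1), (H2), (S1), (S2).
\begin{itemize}
\item[(a)] If $d=0$, then for $n\ge n_0$, with $C$ and $n_0$ depending only on $K$, the signal and the box,
\[
\sup_{z\in\R}\abs{\P\big((\hat T_n-T)/\hat s_n\le z\big)-\Phi(z)}\le C\,\frac{\beta_n+\log n}{\sqrt n}.
\]
\item[(b)] If $\cP=\R^{d+1}$, as for $S_\vartheta(s)=S(s-\vartheta)$, and (H3) holds, then $(\hat T_n-T)/\hat s_n\to\cN(0,1)$ in law.
\item[(c)] The same convergence holds if $b$ is bounded, $\sup_{\abs y\le1}\abs{\sigma(x+y)-\sigma(x)}\to0$ as $\abs x\to\infty$, and $S_\vartheta'$ either belongs to the span of the $\d_{\vartheta_i}S_\vartheta$ or is orthogonal to it in $\L^2(0,1)$.
\end{itemize}
\end{thm}

\textbf{Notational Convention:} From here on $u(t):=S_\vartheta(t/T)$. The constant $C$ may change from line to line, and for functions of several variables the subscripts $t,x,m$ denote partial derivatives.

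\medskip
Theorem \ref{main} rests on two Lemmas. The first is an interior estimate which uses no regularity of the coefficients in $x$.

\begin{lem}\label{interior}
On the set $Q:=[0,1]\times[-1,1]\times[-1,1]^{k+1}$ of points $(t,x,y)$, consider
\[
P:=\d_t+\alpha(x)\d_x^2+D_1\d_x+D_0 .
\]
Here $K_0^{-1}\le\alpha\le K_0$, and $D_1$, $D_0$ are differential operators in $y$ of orders at most $1$ and $2$. Their coefficients depend only on $(t,x)$ and are bounded by $K_0$, together with their $t$-derivatives. Then every smooth solution of $Pv=0$ satisfies
\[
\abs{v_t(0,0,0)}\le C(K_0,k)\max_{\abs\gamma\le k+7}\sup_Q\abs{\d_y^\gamma v}.
\]
\end{lem}

\begin{proof}
Let $\norm\cdot_j$ be the sum of the $\L^2$-norms of all $y$-derivatives of order at most $j$. Norms are taken over boxes $\lambda Q$, $0<\lambda\le1$, or over their faces $\{t=0\}$, with a smaller box on the left of an inequality than on the right. Suppose $Pv=g$, and let $\chi$ be a cutoff which vanishes near all faces except $\{t=0\}$. We multiply by $\chi^2v/\alpha$ and integrate by parts in $t$, in $x$ and, in the term containing $D_1$, in $y$. Since $\alpha$ depends only on $x$, Young's inequality gives
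\[
\norm{v_x}_0+\norm{v|_{t=0}}_0\le C(\norm v_2+\norm g_0).
\]
Multiplying by $\chi^2v_t/\alpha$ instead and using
\[
\int\chi^2v_tv_{xx}=\frac12\int_{t=0}\chi^2v_x^2+\int\chi\chi_tv_x^2-2\int\chi\chi_xv_tv_x,
\]
we get $\norm{v_t}_0+\norm{v_x|_{t=0}}_0\le C(\norm{v_x}_1+\norm v_2+\norm g_0)$. As $\d_y$ commutes with $P$, it follows that
\begin{equation}\label{energy}
\norm{v_x}_j+\norm{v_t}_j+\norm{v|_{t=0}}_j+\norm{v_x|_{t=0}}_j\le C(\norm v_{j+3}+\norm g_{j+1}).
\end{equation}
If $Pv=0$, then $Pv_t=-(\d_tD_1)v_x-(\d_tD_0)v$. Applying \eqref{energy} to $v_t$ and then to $v$ yields
$\norm{v_t|_{t=0}}_j+\norm{v_{tx}|_{t=0}}_j\le C\norm v_{j+6}$.
Take $j=k+1$ and use the Sobolev embeddings in $x$ and in $y$.
\end{proof}

\begin{lem}[Integration by parts]\label{IBP}
Assume (H1), (H2), (S1) and let $n\ge3$. Let $w\colon[0,1]\to\R$ and $f\colon[0,n]\to\R^k$ have $C^1$-norms at most $K_1$. Put $\psi(t):=w(t/n)u'(t)$ and
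\[
M_t:=\int_0^t\frac{\psi(s)}{\sigma(\xi_s)}dW_s,\qquad A_t:=\int_0^t\frac{f(s)}{\sigma^2(\xi_s)}ds .
\]
Then every function $G(m,a)$ in $C_b^\infty(\R^{1+k})$ satisfies
\begin{multline*}
\abs{\E\big[M_nG(M_n,A_n)-\langle M\rangle_nG_m(M_n,A_n)\big]}\\
\le C\Big(\beta_n\norm G_{C^{k+7}}+\sqrt n\norm{G_m}_\infty+n\,\E\abs{\nabla_aG(M_n,A_n)}\Big),
\end{multline*}
where $C$ depends only on $K$, $K_1$, $k$ and $\norm u_{C^2}$.
\end{lem}

\begin{proof}
1.) Suppose first that $b,\sigma,u,w,f$ are of class $C_b^\infty$. The process $Y:=(\xi,M,A)$ has the generator
\[
\cA_t=\tfrac12\sigma^2\d_x^2+(u+b)\d_x+\psi\,\d_x\d_m+\sigma^{-2}\big(\tfrac12\psi^2\d_m^2+f^\top\nabla_a\big).
\]
The function $v(t,x,m,a):=\E[G(M_n,A_n)\,|\,Y_t=(x,m,a)]$ is of class $C_b^\infty$ and solves $v_t+\cA_tv=0$. Its derivatives in $(m,a)$ are the conditional expectations of the corresponding derivatives of $G$. Under expectations, we evaluate $v$ at $(t,Y_t)$ and $G$ at $(M_n,A_n)$. From $dv=(\sigma v_x+\psi\sigma^{-1}v_m)dW$ we obtain
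\begin{equation}\label{defect}
\E[M_nG-\langle M\rangle_nG_m]=\int_0^nw(t/n)\,u'(t)\,\E[v_x]\,dt .
\end{equation}
We also obtain $\E\int_0^n(\sigma v_x+\psi\sigma^{-1}v_m)^2dt\le\norm G_\infty^2$, whence $\E\int_{n-2}^n\abs{v_x}dt\le C\norm G_{C^1}$. At this cost we may replace $w(t/n)$ in \eqref{defect} by a smooth $\tilde w(t)$ which agrees with it on $[0,n-2]$, vanishes on $[n-1,n]$ and has total variation at most $C$.

2.) Since $b$ and $\sigma$ do not depend on time, differentiating the equation for $v$ gives
\[
-(\d_t+\cA_t)v_t=u'v_x+\psi'\big(v_{xm}+\psi\sigma^{-2}v_{mm}\big)+\sigma^{-2}f'^{\top}\nabla_av .
\]
The first term on the right is the one appearing in \eqref{defect}. The expectation of the left side is $-E'(t)$, where $E(t):=\E[v_t]$. We multiply by $\tilde w$, integrate, and use $dv_m=(\sigma v_{xm}+\psi\sigma^{-1}v_{mm})dW$. This leads to the identity
\begin{equation}\label{identity}
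\begin{split}
\int_0^n\tilde wu'\,\E[v_x]\,dt={}&\tilde w(0)E(0)+\int_0^n\tilde w'E\,dt\\
&-\E\bigg[G_m\int_0^n\frac{\tilde w\psi'}{\sigma(\xi_t)}dW_t\bigg]-\E\bigg[\nabla_aG^\top\int_0^n\frac{\tilde wf'}{\sigma^2(\xi_t)}dt\bigg].
\end{split}
\end{equation}
The last two terms are bounded by $C\sqrt n\norm{G_m}_\infty$ and $Cn\E\abs{\nabla_aG}$.

3.) Fix $t_0\le n-1$, $x_0$ and $y_0=(m_0,a_0)$, and let $\varrho^{-1}:=1+\sup_{\abs{x-x_0}\le1}\abs{b(x)}$. Lemma \ref{interior} applies to $v(t_0+\varrho^2t,x_0+\varrho x,y_0+y)$ with $K_0\le C$, so
\[
\abs{v_t(t_0,x_0,y_0)}\le C\varrho^{-2}\norm G_{C^{k+7}}.
\]
Hence $\abs{E(t)}\le C\beta_n\norm G_{C^{k+7}}$ for $t\le n-1$, which settles the smooth case.

4.) In general, truncate $b$ and mollify $b,\sigma,u,w,f$ over radii tending to zero. The hypotheses hold uniformly along the approximation. The approximating processes $(Y,\langle M\rangle)$ are thus tight, with uniformly bounded moments of all orders on $[0,n]$. By Krylov's estimate, every limit solves the limiting martingale problem (as in \cite[Section 2.6]{Kry}), so they converge in law by weak uniqueness. The inequality now passes to the limit by uniform integrability. In the term from step 3.) we use that the supremum in $\beta_n$ is taken over a larger interval than the one in $\varrho$.
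\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
1.) For $q\in\cP$ there is an affine $w$ with $\sqrt n\,q^\top\delta_n\dot S(t)=w(t/n)u'(t)$. In the notation of Lemma \ref{IBP}, we thus have $M_n=\sqrt n\,q^\top\Delta_n$ and $\langle M\rangle_n=n\,q^\top F_nq\in[cn,Cn]$ for some $c>0$ and all $n\ge n_0$.

2.) Take $f=\psi^2$, so that $A=\langle M\rangle$. Stein's equation $\varphi'(y)-y\varphi(y)=1_{\{y\le z\}}-\Phi(z)$ has a solution with $\abs\varphi\le1$ and $\abs{\varphi'}\le1$ (\cite[Lemma 2.3]{CGS}). Define
\[
G_0(m,a):=\sqrt{n/a}\;\varphi(m/\sqrt a)\quad\text{for }a\ge cn/2,
\]
and $G_0(m,a):=G_0(m,cn/2)$ for smaller $a$. Let $\zeta$ be independent of $\xi$ with a fixed smooth density supported in $[-1,1]^2$, and put $G:=\E G_0(\cdot+\zeta)$. Then, uniformly in $z$,
\[
\norm G_{C^8}\le C,\qquad\abs{G_m}\le Cn^{-1/2},\qquad\abs{\d_aG}\le Cn^{-1}(1+\abs m/\sqrt n),
\]
so the bound of Lemma \ref{IBP} is at most $C\beta_n$. Write $(\tilde M,\tilde A):=(M_n,A_n)+\zeta$ and $\tilde Z:=\tilde M\tilde A^{-1/2}$. Replacing the factors $M_n$ and $\langle M\rangle_n$ in the Lemma by $\tilde M$ and $\tilde A$ costs at most $C$. Therefore
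\[
\sqrt n\,\big|\P(\tilde Z\le z)-\Phi(z)\big|=\big|\E\big[\tilde MG_0(\tilde M,\tilde A)-\tilde A\,\d_mG_0(\tilde M,\tilde A)\big]\big|\le C\beta_n .
\]
With $\eps:=C(n^{-1/2}+\abs z/n)$ we have
\[
\{\tilde Z\le z-\eps\}\subset\{M_nA_n^{-1/2}\le z\}\subset\{\tilde Z\le z+\eps\}.
\]
Since $\abs{\Phi(z\pm\eps)-\Phi(z)}\le Cn^{-1/2}$, the first assertion follows.

3.) Next, choose $f$ so that $A_n$ lists the entries of $nF_n$. By (S1), its $C^1$-norm is bounded in $n$. For $g\in C_b^\infty$ and $\lambda\in\R$, Lemma \ref{IBP} with $G(m,a)=e^{i\lambda m/\sqrt n}g(a/n)$ gives
\[
\E\big[(q^\top\Delta_n-i\lambda\,q^\top F_nq)\,e^{i\lambda q^\top\Delta_n}g(F_n)\big]=O(\beta_n/\sqrt n).
\]
As $\Delta_n$ is bounded in $\L^2$, this expectation vanishes at every limit point under (H3). The conditional characteristic function $\phi$ of $q^\top\Delta$ given $F$ thus solves $\phi'(\lambda)=-\lambda\,q^\top Fq\,\phi(\lambda)$ almost surely. This is \eqref{MN}.
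\end{proof}

We turn to the converse, and write $L:=\d_t+\frac12\sigma^2\d_x^2+(u+b)\d_x$. A \emph{periodic medium} is a pair of smooth functions $b$ and $\sigma>0$ with a common period. In such a medium, $(t,\xi_t)$ projects to a process on a torus. By Doeblin's condition and Schauder theory, this process has a unique invariant probability $\mu$, and $L\chi=f-\mu(f)$ has a $C^{1,2}$-solution on the torus for every H\"older continuous $f$. The mean velocity is $V(u):=\mu(u+b)$. The next Lemma says that media at rest detect every change of the signal except a time shift. Expansions of ratchet currents in products of Fourier coefficients, on which its proof is based, are known in physics (\cite{CQA}).

\begin{lem}\label{ratchet}
Let $u,h\in C^2$ be $T$-periodic with mean zero. Suppose that $T$ is the minimal period of $u$ and that $h\notin\R u'$. Then there is a periodic medium with
\[
V(u)=0\quad\text{and}\quad\dot V:=\frac d{d\eta}V(u+\eta h)\Big|_{\eta=0}\ne0 .
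\]
\end{lem}

\begin{proof}
1.) Let $\omega:=2\pi/T$, and let $\hat u,\hat h\in\ell^1(\Z)$ be the Fourier coefficients. For an integer tuple $j=(j_1,\ldots,j_r)$ with sum zero, put $\Pi(j):=\prod_i\hat u(j_i)$, and let $\dot\Pi(j)$ be its derivative in the direction $h$.

Suppose that $\dot\Pi\equiv0$. The support $I$ of $\hat u$ is symmetric and generates $\Z$. The function $\hat h/\hat u$ sums to zero over every zero-sum tuple in $I$, so it extends to an additive map on $\Z$. Thus $\hat h(k)=\kappa k\hat u(k)$ on $I$ for a constant $\kappa$. Any $k\notin I$ can be completed to a zero-sum tuple by elements of $I$, and this gives $\hat h(k)=0$. Hence $h\in\R u'$, which was excluded.

So there is a least length $N\ge2$ at which $\dot\Pi$ does not vanish identically. If $j$ has length $N$ and $\dot\Pi(j)\ne0$, the partial sums $J_r:=j_1+\dots+j_r$, $1\le r<N$, are non-zero. Otherwise $\Pi(j)$ would factor into two shorter products.

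2.) Let $c,g$ be smooth and $\ell$-periodic, where $c$ has mean zero and primitive $\Psi$ with $\Psi(0)=0$. Consider
\[
dZ_t=[\tau+c(Z_t)+\eps u(t)g(Z_t)]dt+dW_t .
\]
For $\eps>0$ and $g>0$, the substitution $\xi=\int_0^Z(\eps g)^{-1}$ produces \eqref{diffusion} in a periodic medium. It multiplies velocities by a positive constant that does not depend on $u$, so we may work with $Z$.

Let $D:=\d_z-c$ on $\L^2(\R/\ell\Z)$. By the Fokker--Planck equation, the Fourier coefficients in time of the periodic density $p$ of $Z$ satisfy
\[
p_J=1_{\{J=0\}}\frac{e^{2\Psi}}{\int e^{2\Psi}}+e^\Psi\Gamma_Je^{-\Psi}\big((\tau+\eps ug)p\big)_J,\qquad
\Gamma_J:=\big(i\omega J+\tfrac12D^*D\big)^{-1}D^*.
\]
For $J=0$, the inverse is taken on the orthogonal complement of $e^\Psi$. For $J\ne0$, the spectral theorem gives $\norm{\Gamma_J}\le\abs{\omega J}^{-1/2}$. For small $(\tau,\eps)$ we can therefore solve by a Neumann series in $\ell^1(\Z;\L^2)$. The time-averaged flux $((\tau+c+\eps ug)p)_0-\frac12\d_zp_0$ equals $V/\ell$. Integrating it against $e^{-2\Psi}$, we find
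\[
V=\frac{\ell}{\int e^{-2\Psi}}\int e^{-2\Psi}\big((\tau+\eps ug)p\big)_0\,dz .
\]
So $V$ is a convergent power series in $(\tau,\eps)$, and the coefficient of $\tau^k\eps^r$ is a combination of the $\Pi(j)$ of length $r$ with weights bounded by $C^{k+r}$. At the origin, $V=0$ and $\d_\tau V>0$. Hence $V(u)=0$ along a curve $\tau=\tau(\eps)=O(\eps)$. On this curve, $\dot V$ is a positive constant times $\eps^N(B(c,g)+O(\eps))$, where
\[
B(c,g):=\sum_j\dot\Pi(j)\int e^{-\Psi}g\,\Gamma_{J_{N-1}}g\cdots\Gamma_{J_1}(ge^\Psi)\,dz
\]
and $j$ runs over the zero-sum tuples of length $N$ with $\dot\Pi(j)\neq0$. It remains to find $\ell$, $c$ and $g>0$ with $B(c,g)\ne0$.

3.) Suppose there are none. As $B$ is a polynomial in $g$, it then vanishes for all smooth $g$, and so does its polarization in $g_1,\ldots,g_N$. Fix $g_i\in C_c^\infty(\R)$, take $c=1$ on $[-\ell/8,\ell/8]$, and let $\ell\to\infty$. For $J\ne0$, the operators $\Gamma_J$ converge strongly to their counterparts on $\R$ with $c\equiv1$. To see this, cut off the exponentially decaying solutions on $\R$ and use that the resolvents have norm at most $1/\omega$. In the limit, $e^{-\Psi}\Gamma_Je^\Psi$ is convolution with
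\[
k_J(x):=\big(\sgn x-\lambda_J^{-1}\big)e^{-\lambda_J\abs x-x},\qquad\lambda_J:=\sqrt{1+2i\omega J},\quad\operatorname{Re}\lambda_J>1 .
\]
Now let the $g_i$ tend to point masses at $x_1>\dots>x_N$. Since $\sum_j|\dot\Pi(j)|<\infty$, dominated convergence applies in both limits and gives
\begin{equation}\label{perm}
\sum_{\varpi}\sum_j\dot\Pi(j)\prod_{r=1}^{N-1}k_{J_r}\big(x_{\varpi(r+1)}-x_{\varpi(r)}\big)=0,
\end{equation}
where $\varpi$ runs over the permutations of $\{1,\ldots,N\}$.

Let $\nu(j):=\sum_r(\operatorname{Re}\lambda_{J_r}-1)$. This function has finite sublevel sets; call its minimum $\nu_*$. Put $x_r-x_{r+1}=s+y_r$ with fixed $y$, and let $s\to\infty$. Every $\varpi\ne\mathrm{id}$ makes a step to the right, which costs an extra factor $O(e^{-2s})$. Multiplying \eqref{perm} by $e^{\nu_*s}$, we conclude that
\[
\sum_{\nu(j)=\nu_*}\dot\Pi(j)\prod_{r=1}^{N-1}\big(1+\lambda_{J_r}^{-1}\big)e^{-(\lambda_{J_r}-1)y_r}e^{-is\operatorname{Im}\lambda_{J_r}}\longrightarrow0 .
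\]
A finite trigonometric sum in $s$ which tends to zero vanishes identically. At $s=0$ we are left with a vanishing combination of exponentials in $y$. Their exponents are distinct, since $J_1,\ldots,J_{N-1}$ determine $j$, and their coefficients are non-zero. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
1.) For bounded $b$, Theorem \ref{main} gives $\E[\Delta_{d+1}|F]=0$. So \eqref{MN} would imply $\E[\tilde q^\top\Delta|F]=0$ for $\tilde q:=(q_1,\ldots,q_d,0)\notin\cP$, and it suffices to prove \eqref{bias} for $q_{d+1}=0$.

Let $h(t):=\sum_iq_i\d_{\vartheta_i}S_\vartheta(t/T)$, with mean $\bar h$. Absorbing a constant into $b$, we assume that $u$ has mean zero. If $\bar h=0$, let $(b_+,\sigma_+)$ be the medium from Lemma \ref{ratchet}. Otherwise take $b_+=0$ and $\sigma_+$ constant, so that $\dot V_+=\bar h$. As a second medium take $b_-=0$ and a constant $\sigma_-$, so that $\dot V_-=\bar h$. After possibly changing the sign of $q$, and for small $\sigma_-$, we have
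\[
V_\pm(u)=0,\qquad\dot V_+>0,\qquad\dot V_-\ge0,\qquad\iota_->\iota_+>0,
\]
where $\iota_\pm:=\mu_\pm(h^2/\sigma_\pm^2)$. Let $b$ and $\sigma>0$ be smooth and equal to $b_\pm$ and $\sigma_\pm$ for $\pm x\ge1$. We will homogenize this model; for the time homogeneous analogue see \cite{HM}.

Since $V_\pm(u)=0$, there are functions $H^\pm=x+\chi^\pm$, with $\chi^\pm$ periodic in both variables, such that $L_\pm H^\pm=0$. If $\mu_\pm^\eta$ belongs to the signal $u+\eta h$, then $V_\pm(u+\eta h)=\eta\,\mu_\pm^\eta(hH_x^\pm)$. Consequently
\begin{equation}\label{response}
\dot V_\pm=\mu_\pm(hH^\pm_x).
\end{equation}

2.) Until $\xi$ enters $[-1,1]$, one of the processes $H^\pm(t,\xi_t)$ is a local martingale bounded on one side, and so has bounded paths. As $\xi$ leaves every compact set, it must enter $[-1,1]$ from every starting point. By ellipticity, $(t\bmod T,\xi_t)$ then visits every open set at arbitrarily late times. Martingale convergence now gives a Liouville property: a $T$-periodic solution of $LH=0$ which is bounded on one side is constant. The same holds for $L_\pm$.

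We construct a $T$-periodic solution of $LH=0$ and constants $\alpha_\pm>0$ with
\begin{equation}\label{H}
H-\alpha_\pm H^\pm=O(1),\qquad H_x-\alpha_\pm H_x^\pm\to0\qquad\text{as }x\to\pm\infty,
\end{equation}
uniformly in $t$. Take the probability of reaching $R$ before $-R$ from $(t,x)$, and subtract its value at $(0,0)$. Let $H^R$ be the positive multiple of this function for which the largest of the three non-negative numbers
\[
\sup_{t,\,\abs x\le1}|H^R|,\qquad\alpha_\pm^R:=\pm H^R(\cdot,\pm R)/R
\]
equals $1$. The maximum principle gives $|H^R-\alpha_\pm^RH^\pm|\le C$ on $\{1\le\pm x\le R\}$. By interior estimates, a subsequence converges to a non-constant solution $H$ with the first property in \eqref{H} and $\alpha_\pm\ge0$. The Liouville property forces $\alpha_\pm>0$. Finally, translate $H-\alpha_\pm H^\pm$ by multiples of the spatial period tending to $\pm\infty$. Every limit is a bounded solution for $L_\pm$, hence constant. This proves the second property.

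3.) Consider the martingales
\[
X_r^n:=n^{-1/2}H(nr,\xi_{nr}),\qquad M^n_r:=n^{-1/2}\int_0^{nr}\frac{h(t)}{\sigma(\xi_t)}dW_t,\qquad r\in[0,1],
\]
so that $M_1^n=q^\top\Delta_n$ and $\langle M^n\rangle_1=q^\top F_nq$. Their brackets have the bounded densities $\sigma^2H_x^2$, $hH_x$ and $h^2/\sigma^2$. Along subsequences, they thus converge in law, jointly with their brackets, to continuous martingales $X$ and $M$ starting from $0$.

By \eqref{H} and ellipticity, the conditional variance of an increment of $H(t,\xi_t)$ over unit time is at least some $c>0$. The law of large numbers for bounded martingale differences gives $d\langle X\rangle_r\ge c\,dr$. By the occupation times formula, $X$ spends no time at $0$.

On a compact interval on which $\pm X>0$, we have $\xi_{nr}\to\pm\infty$ uniformly (in a Skorokhod representation). By \eqref{H}, the three densities are then asymptotically functions $f$ on the respective torus. It\^o's formula for the solution of $L_\pm\chi=f-\mu_\pm(f)$ lets us replace $f$ by $\mu_\pm(f)$, with an error $O_\P(n^{-1/2})$ uniformly over such intervals. Hence
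\[
d\langle X\rangle=s^2(X)\,dr,\qquad d\langle X,M\rangle=\gamma(X)\,dr,\qquad d\langle M\rangle=\iota(X)\,dr,
\]
where $s,\gamma,\iota$ are constant on each half-line. Their values are $s_\pm>0$, $\gamma_\pm=\alpha_\pm\dot V_\pm$ (by \eqref{response}) and $\iota_\pm$. So $dX=s(X)dB$ for a Brownian motion $B$, that is, $X$ is an oscillating Brownian motion (\cite{KW}).

4.) Let $U:=\int_0^11_{\{X_r>0\}}dr$. Then $\langle M\rangle_1^{-1/2}=g(U)$, where $g(y):=(\iota_--(\iota_--\iota_+)y)^{-1/2}$ satisfies $g'\ge c>0$ on $[0,1]$. The function $s$ has bounded variation and is bounded away from zero. Pathwise uniqueness and the comparison theorem (\cite[Theorems IX.3.5 and IX.3.7]{RY}) therefore apply to
\[
dX^\eta=\eta\gamma(X^\eta)\,dr+s(X^\eta)\,dB,\qquad X_0^\eta=0,\quad\eta\ge0 .
\]
As $\gamma\ge0$, we get $X^\eta\ge X$, and so $U^\eta\ge U$ for the occupation times. The part of $M$ orthogonal to $B$ is uncorrelated with functionals of $B$. By Girsanov's Theorem,
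\[
\E[M_1g(U)]=\frac d{d\eta}\E[g(U^\eta)]\Big|_{\eta=0+}\ge c\,\frac d{d\eta}\E[U^\eta]\Big|_{\eta=0+}=c\,\E[M_1U].
\]
In particular, the left side does not depend on the subsequence. Solving the heat equation on both half-lines with $C^1$-matching at $0$ shows that $p(r,x):=\P_x(X_r>0)$ has the derivative
\[
p_x(r,x)=\frac{2}{(s_++s_-)\sqrt r}\,\Phi'\Big(\frac{x}{s(x)\sqrt r}\Big)>0 .
\]
It\^o's formula and $\gamma_+>0$ now yield
\[
\E[M_1U]=\int_0^1\int_0^r\E\big[\gamma(X_t)\,p_x(r-t,X_t)\big]dt\,dr>0 .
\]
The studentized scores are bounded in $\L^2$, so their expectations converge to $\E[M_1g(U)]>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MLE}]
1.) Parametrize the box by $\rho:=(\vartheta'-\vartheta,n(T'-T))$, and write $u_\rho(t):=S_{\vartheta'}(t/T')$. The $\rho$-derivatives of $u_\rho(t)$ up to order $3$ are bounded uniformly in $t\le n$. We claim that for large $n$
\begin{equation}\label{separation}
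R_n(\rho):=\frac1n\int_0^n(u_\rho-u)^2dt\ge c\min(1,\abs\rho^2).
\end{equation}
Otherwise the ratio of $R_n(\rho_n)$ to $\min(1,\abs{\rho_n}^2)$ tends to zero along a sequence with $(\vartheta',T')\to(\vartheta^*,T^*)$. Looking at suitable windows of growing length, we see that $S_{\vartheta^*}(\cdot/T^*)$ is a translate of $u$, so $T^*=T$ by (S1). After passing to a subsequence, three cases remain. If $\abs{\rho_n}\to\infty$ or $\rho_n\to\rho\ne0$, Fourier expansion shows that $R_n(\rho_n)$ tends to
\[
\iint_{[0,1]^2}\big(S_{\vartheta^*}(r)-S_\vartheta(s)\big)^2dr\,ds\quad\text{or}\quad\iint_{[0,1]^2}\big(S_{\vartheta^*}(s-r\rho_{d+1}T^{-2})-S_\vartheta(s)\big)^2dr\,ds,
\]
respectively. Both are positive by (S1) and (S2). If $\rho_n\to0$, Taylor's formula contradicts the lower bound on $F_n$ for $\sigma\equiv1$. This proves \eqref{separation}.

2.) The log-likelihood ratio is
\[
\sqrt n\,Y(\rho)-\frac12\int_0^n\frac{(u_\rho-u)^2}{\sigma^2(\xi_t)}dt,\qquad Y(\rho):=\frac1{\sqrt n}\int_0^n\frac{u_\rho-u}{\sigma(\xi_t)}dW_t .
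\]
The field $Y$ and its derivatives up to order $3$ have $\L^p(\P)$-norms at most $C\sqrt p$, and $\rho$ ranges over a box of volume $O(n)$. We use Sobolev's and Markov's inequalities with $p=\log n$. Outside an event of probability $1/n$, they bound $Y$ and its first two derivatives by $C\sqrt{\log n}$ on the whole box. Since $Y(0)=0$, \eqref{separation} then forces $\abs{\hat\rho}\le C\sqrt{(\log n)/n}$. So the maximum is interior, and the likelihood equation gives
\begin{equation}\label{central}
\sqrt n\,\hat\rho=F_n^{-1}\Delta_n+O(n^{-1/2}\log n),\qquad\hat F_n=F_n+O(\abs{\hat\rho}).
\end{equation}
Writing $q(F)$ for the last column of $F^{-1}$, we arrive at
\[
\frac{\hat T_n-T}{\hat s_n}=\frac{q(F_n)^\top\Delta_n}{\sqrt{q(F_n)^\top F_n\,q(F_n)}}+O(n^{-1/2}\log n).
\]
For $d=0$, Theorem \ref{main} now gives (a). Under (H3) it also shows that, given $F$, the projection of $\Delta$ onto $\cP$ is Gaussian with the variances in \eqref{MN}. The limit law is therefore $\cN(0,1)$ whenever $q(F)\in\cP$ almost surely at every limit point. This proves (b).

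3.) In the situation of (c), the grid chain is Feller and its transition probabilities are equivalent to Lebesgue measure. If it has an invariant probability, it is thus positive Harris recurrent. Then $F_n$ converges to a constant by the strong law for path segments, as in \cite{Ho1}, and the martingale central limit theorem applies.

Otherwise $m^{-1}\sum_{k<m}\P(\abs{\xi_{kT}}\le R)\to0$ for every $R$ (\cite[Theorem 12.1.2]{MT}). The oscillations of $\xi$ over single periods are tight, so the condition on $\sigma$ allows us to freeze $\sigma(\xi_t)$ on each period. Let $\Sigma$ be the Gram matrix of the $\d_{\vartheta_i}S_\vartheta$ in $\L^2(0,1)$, and let $\kappa^\top\nabla_\vartheta S_\vartheta$ be the projection of $S'_\vartheta$ onto their span. At any limit point, the first $d$ rows of $F$ are then
\[
\big(m_0\Sigma,\;-m_1T^{-2}\Sigma\kappa\big),
\]
where $m_k$ is a limit of $\int_0^1r^k\sigma^{-2}(\xi_{nr})dr$. Thus $q(F)$ is a multiple of $(m_1T^{-2}\kappa,\,m_0)$. By assumption the projection is $S'_\vartheta$ or $0$, so $q(F)\in\cP$.
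\end{proof}

\begin{remark}
For known shape, Theorem \ref{main} removes the recurrence assumption from the smooth case of \cite{HK2}, with LAMN along subsequences in place of LAN. It also supplies a rate of normal approximation, which \cite{HK2} and \cite{Ho1} do not provide in the ergodic case. Theorem \ref{converse} shows that the results of \cite{HK1} and \cite{Ho1} have no such extension unless $\vartheta$ acts infinitesimally as a phase. We have not determined whether (H3), the logarithm in Theorem \ref{MLE}(a) or the extra conditions in Theorem \ref{MLE}(c) can be dropped.
\end{remark}

\begin{example}
Let $S_\vartheta(s)=\vartheta_1+\vartheta_2\sin2\pi s+\vartheta_3\cos2\pi s$ with $(\vartheta_2,\vartheta_3)\ne0$. Let $b\equiv0$, and let $\sigma>0$ be smooth with constant values $\sigma_-<\sigma_+$ for $x\le-1$ and $x\ge1$. At $\vartheta_1=0$ this is the model from the proof of Theorem \ref{converse} with $h\equiv1$, and the limiting information is random. Suppose that all four parameters are estimated. By Theorem \ref{MLE}(c), the interval $\hat T_n\pm\hat s_n\Phi^{-1}(1-\alpha/2)$ has asymptotic level $1-\alpha$. On the other hand, the first row of $F$ vanishes off the diagonal. By \eqref{central}, the studentized error of $\hat\vartheta_{n,1}$ therefore converges in law to $M_1g(U)$, which has positive mean. The usual normal approximation is thus valid for the periodicity and invalid for the level, within the same maximum likelihood fit.
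\end{example}

\begin{example}
Let $d=0$, let the signal $S$ have mean zero, and take $b\equiv1$ and $\sigma^{-2}(x)=2+\sin\log(1+\abs x)$. Then $\xi_t/t\to1$, and almost surely
\[
F_n=T^{-4}\int_0^1S'(s)^2ds\int_0^1r^2\big(2+\sin\log(nr)\big)dr+o(1).
\]
This sequence does not converge, so limit experiments exist only along subsequences. The bounds of Theorems \ref{main} and \ref{MLE}(a) hold along the full sequence.
\end{example}

\end{document}
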